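# ON THE DELAY OF SUPERLINEAR CONVERGENCE IN LEAST SQUARES PROBLEMS OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ben-Israel's iteration for $f(x)\in K$, with $K$ closed and convex, has a geometric error bound with factor $k<1$. We study how far this bound can be improved for solvable problems in which $f$ is a linear isometry on $R^n$ and his contraction hypothesis holds globally. The methods compared are deterministic and evaluate the proximity map of $K$ only at values of $f$. The iteration itself is shown to have factor $k^2$. In the worst case no such method improves this factor by more than an absolute constant during the first $2^n$ steps, even if it is given all derivatives of the proximity map. Superlinear rates are nevertheless attainable. For $k\le 1/2$ the least worst-case error after $N$ evaluations is $\exp\{-\Theta(N(\log\frac1k+\frac1n\log N))\}$, with absolute constants.

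**Introduction.** Ben-Israel [1] treats the inclusion $f(x)\in K$ by the iteration

$$x_{\nu+1}=x_\nu-f'(x_\nu)^+\big(f(x_\nu)-P_K(f(x_\nu))\big)\tag{1}$$

and by variants using other operators in place of the generalized inverse. Under a contraction hypothesis with constant $k<1$ he bounds the error by a multiple of $k^\nu$. For $K=\{0\}$ the iteration is Newton's method, so one may ask how much of this linear bound is necessary for solvable problems.

Known results suggest that it might be improved after about $n$ steps. If $f$ is affine and $K$ is a linear manifold, $n+1$ evaluations determine the solution. Quasi-Newton methods for smooth, well-conditioned problems become superlinear after $O(n)$ steps [11]. Pang [9] and Charisopoulos and Davis [2] obtain superlinear convergence for feasibility problems under regularity assumptions.

We show that for general convex sets the delay is exponential in $n$. Among deterministic methods that project only values of $f$, iteration (1) is optimal up to a constant factor per step for $2^n$ steps. A secant method shows that an exponential delay is also the worst that can happen.

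Section 0 fixes the notation. The problems and methods are described in Section 1 and compared there with earlier work. Section 2 contains the upper and lower bounds, and Section 3 their consequences and limitations.

## §0. Preliminaries and Notations

**0.1** We write $\langle x,y\rangle$ and $\|x\|$ for the Euclidean inner product and norm, $P_K$ for the proximity map of a closed convex set $K$, and $d(y,K)=\|y-P_K(y)\|$. The *germ* of $P_K$ at a point is its restriction to arbitrarily small neighborhoods of that point. It determines every derivative, ordinary or generalized, of $P_K$ there.

**0.2** Fix $\lambda>0$. For a convex function $h:R^n\to[0,\infty)$ let

$$K_h=\{(z,t)\in R^{n+1}:\ t\ge\lambda h(z)\}.$$

Then $P_{K_h}(y,0)=(p,\lambda h(p))$, where $p$ is the unique solution of

$$y-p\in\lambda^2h(p)\,\partial h(p).\tag{2}$$

We call $p$ the *foot* of $y$ for $h$.

**0.3** The following facts will be used.

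(i) Subdifferentials are monotone. The subdifferential of a maximum of two finite convex functions is the convex hull of the subdifferentials of those that attain it.

(ii) If two functions agree near the foot of $y$ for one of them, the two proximity maps have the same germ at $(y,0)$. Indeed, proximity maps are continuous, and a locally nearest point of a convex set is nearest.

(iii) A continuous function is convex if at every point it is touched from below by a function that is convex near that point. Otherwise, on some segment its excess over the chord would have a positive maximum, and the first point of maximum gives a contradiction.

## §1. Problems and Methods

**1.1 Problems.** Throughout, $m>n$ and $f:R^n\to R^m$ is the map $f(x)=(x,0)$. For $0<k<1$ let $\mathcal K(n,k)$ consist of the closed convex sets $K\subset R^m$, with $m>n$ arbitrary, such that

$$\|P_K(f(x))-P_K(f(x'))\|\le k\|x-x'\|\quad\text{for all }x,x'\in R^n,\tag{3}$$

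$$f(x^*)\in K\quad\text{for some }x^*\text{ with }\|x^*\|\le1.\tag{4}$$

**Problem:** *Given $K\in\mathcal K(n,k)$ through its proximity map, find $x^*$.*

For this $f$, condition (3) is hypothesis (30) of [1] with $M=k$. The left side of hypothesis (31) vanishes, and (33) holds at $x_0=0$ for any radius $r>1/(1-k)$. Thus Theorem 1 of [1] applies. Any injective affine map $Ax-b$ reduces to our $f$ when errors are measured in the norm $\|Ax\|$.

Iteration (1) now reads $x_{\nu+1}=\Pi(x_\nu)$, where $\Pi(x)$ consists of the first $n$ coordinates of $P_K(f(x))$. By (3), $\Pi$ is a contraction, so its fixed point $x^*$ is unique. Put

$$F(x)=d(f(x),K),\qquad \Psi(x)=x-\Pi(x),\qquad \mu=1-k.$$

Then $F$ is convex, $\Psi=\nabla(F^2/2)$, the function $F^2/2$ is strongly convex with modulus $\mu$, and

$$\mu\|x-x^*\|\le\|\Psi(x)\|\le F(x)\le\|x-x^*\|.\tag{5}$$

**1.2 Methods.** A *method with $N$ evaluations* is a deterministic rule producing points $y_0,\dots,y_N\in R^n$. The point $y_\nu$ may depend in any way on $n,m,k,N$ and on the values of $P_K$ at $f(y_0),\dots,f(y_{\nu-1})$. The output is $y_N$. A *local method* receives the germs of $P_K$ at these points instead of the values. We define

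$$E_N(n,k)=\inf_{\text{methods}}\ \sup_{K\in\mathcal K(n,k)}\|y_N-x^*\|.$$

All bounds below hold for either kind of method.

We shall use the following *secant method*. Let $\vartheta=N^{-1/(n+1)}$, and let $V$ be a maximal set of unit vectors in $R^n$ with mutual distances at least $6\vartheta$. Let $l$ be the least positive integer with $k^{2l}\le\mu/2$. Start at $z_1=0$.

At stage $j$, label $z_j$ by an element of $V$ nearest to $\Psi(z_j)/\|\Psi(z_j)\|$. If an earlier point has the same label, call the latest such point $z_i$ the *partner* of $z_j$ and form

$$\hat z=z_j-\frac{F(z_j)}{F(z_i)-F(z_j)}\,(z_i-z_j).\tag{6}$$

If $F(\hat z)\le F(z_j)/2$, put $z_{j+1}=\hat z$. If this test fails, or there is no partner, put $z_{j+1}=\Pi^l(z_j)$. The method stops if it finds a zero of $F$. Otherwise it returns the last $z_j$ evaluated within its budget.

**1.3 Relations with known methods.** Our class of methods contains (8) and (9) of [1], with any adaptive choice of the operators $T_\nu$. It contains quasi-Newton and bundle methods for $F$ with unlimited memory. The local methods include semismooth Newton methods for $\Psi(x)=0$.

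Drusvyatskiy and Lewis [4] prove local linear convergence of (1) for nonlinear $f$ and nonconvex sets. The factor $k^2$ in Theorem 1 is the analogue of the squared cosine for alternating projections between subspaces [6].

The superlinear results of [2], [9] give no rate that is uniform over $\mathcal K(n,k)$. Our use of a linearly convergent safeguard follows [2]. In one variable, minimax search for the zero of a convex function goes back to Gross and Johnson [5], and factorial estimates for Newton's method appear in Radzik [10].

Building the problem while the method runs is the technique of Nemirovsky and Yudin [8]. Their dimension-free lower bounds, and the exact ones of Drori and Taylor [3], use a new dimension at each step. The lower bounds of [8] in fixed dimension concern larger classes, on which superlinear convergence is impossible. Nearly orthogonal directions are used for lower bounds in [7], and lower bounds for Gauss–Newton methods with unknown $f$ are given in [12]. Here $f$ and the minimal residual are known, and $F^2$ is smooth and arbitrarily well conditioned. Still, the lower bound persists for exponentially many steps.

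## §2. Convergence Theorems

**2.1 Iteration (1).**

**THEOREM 1.** *Assumptions:* $K\in\mathcal K(n,k)$.

*Conclusions:* $\|\Pi(x)-x^*\|\le k^2\|x-x^*\|$ *for all* $x$.

*Proof.* Translate so that $x^*=0$, and identify $R^n$ with the range $X$ of $f$. For $p\in K\setminus\{0\}$ let $\kappa_p=\|P_Xp\|/\|p\|$, and let $\kappa=\sup\kappa_p$. By (3) it suffices to show that $\kappa\le k$.

Suppose $\kappa>k$. Take $p$ with $\kappa_p>0$ and put $y=\kappa_p^{-2}P_Xp$. Then

$$d(y,K)^2\le\|y-p\|^2=(1-\kappa_p^2)\|y\|^2.$$

The point $p'=P_K(y)$ satisfies $\|p'\|\le k\|y\|$. Since $s^2-2\kappa s$ decreases on $[0,k]$,

$$d(y,K)^2\ge\|y\|^2-2\kappa\|y\|\|p'\|+\|p'\|^2\ge(1-2\kappa k+k^2)\|y\|^2.$$

Letting $\kappa_p\to\kappa$ gives $(\kappa-k)^2\le0$, a contradiction. Q.E.D.

Solvability is needed here. For the ball of radius $k$ about $(0,\dots,0,1)$, condition (3) holds and $\Pi(x)=kx/\sqrt{1+\|x\|^2}$.

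**2.2 Arbitrary methods.**

**THEOREM 2.** *Assumptions:* $n\ge1$, $N\ge1$, $0<k<1$, *and a deterministic local method with $N$ evaluations is given.*

*Conclusions: There is a set $K\subset R^{n+1}$ in $\mathcal K(n,k)$ for which*

$$\|y_\nu-x^*\|\ge\tfrac1{16}\big(c\,k^2N^{-24/n}\big)^\nu,\qquad\nu=0,\dots,N,\tag{7}$$

*where $c>0$ is an absolute constant.*

*Proof.* We take $K=K_h$, where $h$ is the maximum of a radial function centered at $x^*$ and at most $N+1$ further functions, called *caps*. The radial function would reveal $x^*$, so we cover it by a cap at each foot where it would be seen. The main point is to find room for a new cap without changing earlier answers. If the method is undefined on some data, extend it arbitrarily.

**(i) Constants.** Put

$$\lambda=\frac{3\cdot10^5}{k},\quad T=4(N+1),\quad\delta=T^{-2},\quad\sigma=T^{-3},\quad\theta=10^{-6}T^{-12/n},\quad q=\frac{\theta^2}{\lambda^2},$$

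$$\rho_j=\tfrac12q^j,\qquad\tau_j=\theta\rho_j/\lambda^2,\qquad s_j=(N+1-j)\sigma.$$

Then $\rho_{j+1}=\theta\tau_j$ and $\theta^{n/2}\le10^{-3}T^{-6}$, and $\sigma\le s_j\le\delta/4$ for $0\le j\le N$. Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and

$$\varphi'(r)=1+\delta\sum_{j=0}^N\log\min\{T,\max\{1,r/\tau_j\}\}.$$

This function is convex, and $1\le\varphi'\le5/4$.

**(ii) The construction.** We define centers $c_j$, unit vectors $u_j$ and convex functions $G_j$, starting from $c_{-1}=0$ and $G_{-1}=0$. When the method has chosen $y_j$, put

$$R_j=\|y_j-c_{j-1}\|+\rho_j,\quad b_j=\frac{R_j}{90\lambda^2},\quad\varepsilon_j=\frac{\tau_j^2}{b_j^2},\quad D_j=\min\{b_j,T\tau_j\},$$

$$\varphi_j(r)=\varphi(r)+s_jr+\varepsilon_j\max\{r-b_j,0\}.$$

Since $R_j\ge\rho_j$, we have $\varepsilon_j\le(90\theta)^2$ and $D_j\ge4\tau_j$. The slopes of $\varphi_j$ lie in $[1,2]$.

Let $W=\lfloor n/2\rfloor$ and

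$$B_j=\{\xi:\ \|\xi-c_{j-1}\|\le\rho_j,\ \ \langle u_i,\xi-c_{j-1}\rangle=0\text{ for }\max\{0,j-W\}\le i<j\}.$$

This is a ball of some dimension $d\ge\max\{1,n/2\}$. We shall choose $c_j\in B_j$, and we maintain the induction hypothesis

$$G_{j-1}\text{ is nonnegative, convex, 2-Lipschitz, and zero on }B_j.\tag{8}$$

A *candidate* is a point $\xi\in B_j$ with $\|\xi-y_j\|\ge\rho_j/4$. It satisfies $R_j/9\le\|y_j-\xi\|\le R_j$. For a candidate let

$$H_\xi(z)=\max\{G_{j-1}(z),\ \varphi_j(\|z-\xi\|)\},$$

and write the foot of $y_j$ for $H_\xi$ as $p=\xi+ru$, with $\|u\|=1$ and $r\ge0$.

By (8), $H_\xi$ is 2-Lipschitz and $\|z-\xi\|\le H_\xi(z)\le2\|z-\xi\|$. Hence (2) gives $\|y_j-\xi\|\le5\lambda^2r$, and in particular $r>0$. Every $g\in\partial H_\xi(p)$ satisfies $\langle g,p-\xi\rangle\ge H_\xi(p)\ge r$, so (2) also gives $\|y_j-\xi\|\ge\lambda^2r$. Therefore

$$2b_j\le r\le R_j/\lambda^2.\tag{9}$$

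Call $\xi$ *exposed* if $H_\xi(p)=\varphi_j(r)$. Call it *bad* if it is exposed, $\varepsilon_j>\sigma/2$, and $\|u-u_i\|<3\sqrt{\varepsilon_j}$ for some $i<j$. In (iv) we show that some candidate is not bad. Let $c_j$ be such a candidate, let $p_j,r_j,u_j$ be its values of $p,r,u$, and put $t_j=H_{c_j}(p_j)$.

If $c_j$ is not exposed, put $G_j=G_{j-1}$. Otherwise let $L_j$ be the tangent line of $\varphi_j$ at $r_j$, with slope $\beta_j\in[1,2]$, and put

$$\omega_j(v)=\|v\|-\langle u_j,v\rangle,\qquad \ell_j(z)=L_j(\langle u_j,z-c_j\rangle)+\tfrac12\,\omega_j(z-c_j+D_ju_j),$$

$$G_j=\max\{G_{j-1},\ell_j\}.$$

The cap $\ell_j$ is convex and $\beta_j$-Lipschitz. At $p_j$ it has the same value and gradient as $\varphi_j(\|z-c_j\|)$. So in both cases $G_j$ and $H_{c_j}$ have the same value and subdifferential at $p_j$. Thus $p_j$ is the foot of $y_j$ for $G_j$, and $G_j(p_j)=t_j$.

We give the method the germ of $P_{K_{G_j}}$ at $f(y_j)$. The construction is carried out for $j=0,\dots,N$.

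Later centers stay close to $c_j$, especially in the direction $u_j$. Put

$$Z_j=\{\xi:\ \|\xi-c_j\|\le2\theta\tau_j,\ \ |\langle u_j,\xi-c_j\rangle|\le2\theta^{n/2}\tau_j\}.$$

Then

$$c_j\in Z_j,\qquad B_i\subset Z_j\quad\text{for all }i>j.\tag{10}$$

Indeed, the later increments have total length at most $2\rho_{j+1}=2\theta\tau_j$. The first $W$ of them are orthogonal to $u_j$, and the rest have total length at most $2\rho_{j+W+1}\le2\theta^{W+1}\tau_j\le2\theta^{n/2}\tau_j$.

**(iii) A cap is hidden near the later centers.** We claim that

$$\ell_j(z)<\varphi(\|z-\xi\|)\qquad\text{if }\xi\in Z_j\text{ and }\|z-\xi\|\le D_j/4.\tag{11}$$

Drop the index $j$ and let $r'=\|z-\xi\|$. Since $[D/2,D]\subset[\tau,T\tau]$ and $r\ge D$, we have $\varphi'(r)-\varphi'(a)\ge\delta\log2$ for $a\le D/2$. Integrating over $[D/4,D/2]$ shows that at $r'$ the tangent line of $\varphi$ at $r$ lies at least $\delta D/6$ below $\varphi$. Consequently

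$$L(r')\le\varphi(r')-\frac{\delta D}6+\frac{\delta D}{16}-\frac34\varepsilon b\le\varphi(r')-\frac{\tau^2}{10D}.\tag{12}$$

The last step uses $\varepsilon b=\tau^2/D$ if $D=b$, and $\delta D=\tau^2/D$ if $D=T\tau$.

Next, $\|\xi-c\|\le D/2$, so $\omega(\xi-c+Du)\le\|\xi-c\|^2/D$. Since $D\le T\tau$,

$$\ell(\xi)-L(0)\le4\theta^{n/2}\tau+\frac{2\theta^2\tau^2}{D}\le(4T\theta^{n/2}+2\theta^2)\frac{\tau^2}D<\frac{\tau^2}{10D}.$$

Hence $\ell(z)\le\ell(\xi)+\beta r'<L(r')+\tau^2/(10D)$, and (12) gives (11).

Taking $z=\xi$ shows that $\ell_j<0$ on $Z_j$. Together with (10), this maintains (8).

**(iv) There is room for a cap.** Suppose $\varepsilon_j>\sigma/2$, since otherwise no candidate is bad. Write $\eta=\sqrt{\varepsilon_j}$ and $R=R_j$. For an exposed candidate, (2), (9) and 0.3(i) give

$$y_j-p=\alpha u+\gamma g,\qquad g\in\partial G_{j-1}(p),\quad 0\le\alpha\le4R,\quad0\le\gamma\le2R,$$

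and $0\le r\le R$. Fix one such representation for each bad candidate. Group the bad candidates by an index $i$ that makes them bad and by the cube of side $\eta R$ containing $(\alpha,\gamma,r)$. The number of groups is at most

$$N(5/\eta)^3\le94\,T^{11/2}.$$

Let $\xi,\xi'$ belong to one group. Then $\|u-u'\|\le6\eta$, and

$$p-p'=-(\alpha u-\alpha'u')-\gamma(g-g')-(\gamma-\gamma')g'.$$

Take the inner product with $p-p'$. Monotonicity of $\partial G_{j-1}$ and $\|g'\|\le2$ give $\|p-p'\|\le27\eta R$. Also $\|ru-r'u'\|\le7\eta R$. Since $\eta R=90\theta\rho_j$,

$$\|\xi-\xi'\|\le34\eta R=3060\,\theta\rho_j.$$

Each group is therefore contained in a ball whose $d$-dimensional volume, relative to $B_j$, is at most

$$(3060\,\theta)^d\le0.00306\,T^{-6}.$$

These balls together cover less than $0.3$ of $B_j$. The points that are not candidates occupy at most $1/4$ of it. So some candidate is not bad.

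**(v) Earlier answers are preserved.** Put

$$\psi_i(r)=\varphi(r)+(s_i+\tfrac14\varepsilon_i-\tfrac14\sigma)r .$$

This function is increasing and 2-Lipschitz, and $\psi_i\ge\varphi$. By (9),

$$t_i\ge\varphi_i(r_i)\ge\psi_i(r_i)+\tfrac14(\varepsilon_i+\sigma)r_i.$$

For $\xi\in Z_i$ we have

$$\|p_i-\xi\|\le r_i+|\langle u_i,\xi-c_i\rangle|+\frac{\|\xi-c_i\|^2}{2r_i}\le r_i\big(1+2\theta^{n/2}+\tfrac12\theta^2\varepsilon_i\big).$$

Since $16\theta^{n/2}<\sigma$ and $4\theta^2<1$, it follows that

$$\psi_i(\|p_i-\xi\|)<t_i\qquad(\xi\in Z_i).\tag{13}$$

Now suppose a cap is added at a step $j>i$. Write $v=p_i-c_j$, which is nonzero, and $\hat v=v/\|v\|$. We have $\omega_j(v+D_ju_j)\le\omega_j(v)=\frac12\|v\|\|\hat v-u_j\|^2$, $\beta_j\ge1$ and $L_j\le\varphi_j$. Hence

$$\ell_j(p_i)\le\varphi_j(\|v\|)-\tfrac12\omega_j(v)\le\varphi(\|v\|)+\big(s_j+\varepsilon_j-\tfrac14\|\hat v-u_j\|^2\big)\|v\|.$$

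As $s_j\le s_i-\sigma$, the right side is at most $\psi_i(\|v\|)$ provided

$$\varepsilon_j\le\tfrac14\varepsilon_i+\tfrac34\sigma+\tfrac14\|\hat v-u_j\|^2.\tag{14}$$

This is immediate if $\varepsilon_j\le\sigma/2$ or $\varepsilon_j\le\varepsilon_i/4$. In the remaining case $\|u_j-u_i\|\ge3\sqrt{\varepsilon_j}$, because $c_j$ is exposed and not bad. Moreover

$$\|\hat v-u_i\|\le\frac{2\|c_j-c_i\|}{r_i}\le2\theta\sqrt{\varepsilon_i}\le\sqrt{\varepsilon_j}.$$

So $\|\hat v-u_j\|\ge2\sqrt{\varepsilon_j}$, and (14) holds again. With (13) we obtain

$$\ell_j(p_i)<t_i\qquad(j>i).\tag{15}$$

**(vi) The set $K$.** Put

$$x^*=c_N,\qquad h(z)=\max\{G_N(z),\ \varphi(\|z-x^*\|)\},\qquad K=K_h.$$

Then $h(x^*)=0$ and $\|x^*\|\le2\rho_0=1$, which is (4). By (10), (13) and (15), $h=G_i$ near $p_i$ for every $i$. By 0.3(ii), all answers given were the true germs of $P_K$. So $y_0,\dots,y_N$ is the run of the method on $K$, and

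$$\|y_j-x^*\|\ge\tfrac14\rho_j-2\rho_{j+1}\ge\tfrac1{16}q^j.$$

Since $T\le8N$, this is (7).

It remains to prove (3). We first show that $h^2/2$ is strongly convex with modulus $10^{-5}$. By 0.3(iii) it suffices to examine, at each point $z$, a function attaining the maximum that defines $h(z)$.

The function $\varphi(\|z-x^*\|)^2/2$ is strongly convex with modulus 1, because $\varphi(r)\varphi'(r)-r$ is nonnegative and nondecreasing.

Suppose instead that a cap $\ell=\ell_j$ attains the maximum. Put $r'=\|z-x^*\|$ and $a=c_j-D_ju_j$. By (11), $D_j<4r'$, so

$$\|z-a\|\le r'+2D_j\le9r'\le9\,\ell(z).$$

Also $\ell(a)=L_j(-D_j)<0$ by (12), so $z\ne a$. Put $e=(z-a)/\|z-a\|$. The function $\ell-\ell(a)$ is positively homogeneous about $a$, and hence $\langle\nabla\ell(z),e\rangle\ge1/9$.

For a unit vector $w$, with component $w_\perp$ orthogonal to $e$, the second derivative of $\ell^2/2$ at $z$ in direction $w$ is at least

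$$\langle\nabla\ell(z),w\rangle^2+\tfrac1{18}\|w_\perp\|^2.$$

If $\|w_\perp\|\ge1/40$, the second term exceeds $10^{-5}$. Otherwise $\|\nabla\ell\|\le2$ gives $|\langle\nabla\ell(z),w\rangle|\ge0.06$, and the first term does. By continuity the Hessian bound holds near $z$. This proves the strong convexity.

By (2), the foot is now a Lipschitz function of $y$ with constant $(1+10^{-5}\lambda^2)^{-1}$. Since $h$ is 2-Lipschitz, $P_K\circ f$ has Lipschitz constant at most

$$\frac{\sqrt{1+4\lambda^2}}{1+10^{-5}\lambda^2}\le\frac{3\cdot10^5}\lambda=k.$$

Q.E.D.

**2.3 The secant method.**

**THEOREM 3.** *Assumptions:* $K\in\mathcal K(n,k)$ *and* $N\ge1$.

*Conclusions: The secant method of* 1.2, *with at most $N$ evaluations of $P_K$, returns a point $z$ satisfying*

$$\|z-x^*\|\le\big(C_kN^{-1/(n+1)}\big)^N,\tag{16}$$

*where $C_k=26e^{2l+3}/\mu^2$ depends only on $k$.*

*Proof.* We may assume that no zero of $F$ is met. Write $F_j=F(z_j)$. By Theorem 1 and (5), $F_{j+1}\le F_j/2$ at every stage. Put $A=26\vartheta/\mu$. If $A>1$, then (16) follows from $\|z-x^*\|\le F_1/\mu\le1/\mu$. So let $A\le1$.

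Comparing the volumes of disjoint balls of radius $3\vartheta$ in a shell about the unit sphere gives

$$|V|\le2n\Big(1+\frac1{3\vartheta}\Big)^{n-1}\le2\vartheta^{1-n}=2N\vartheta^2.\tag{17}$$

Let $w_j=(z_j-x^*)/F_j$, so that $\|w_j\|\le1/\mu$. Suppose $z_j$ has partner $z_i$ and label $v$, and put $\Delta_j=\|w_j-w_i\|$. From (6),

$$\hat z-x^*=\frac{F_iF_j}{F_i-F_j}(w_j-w_i),\qquad\text{so}\qquad F(\hat z)\le2\Delta_jF_j.\tag{18}$$

Convexity of $F$ gives $F(x^*+F_jw_i)\le F_j$. Strong convexity of $F^2/2$, applied between this point and $z_j$, then gives

$$\tfrac\mu2F_j\Delta_j^2\le\langle\Psi(z_j),w_j-w_i\rangle.$$

The right side is nonnegative and $\|\Psi(z_j)\|\le F_j$. Therefore $\frac\mu2\Delta_j^2\le\langle v,w_j-w_i\rangle+6\vartheta\Delta_j$, which implies

$$\Delta_j^2\le\frac4\mu\langle v,w_j-w_i\rangle+\frac{144\,\vartheta^2}{\mu^2}.\tag{19}$$

For each label the inner products in (19) telescope, with sum at most $2/\mu$.

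Let $J\le N$ be the number of stages completed. Put $a_j=\min\{1/2,2\Delta_j\}$ if $z_j$ has a partner, and $a_j=1/2$ otherwise. Then $F_{j+1}\le a_jF_j$. At most $|V|$ points have no partner, so (17) and (19) give

$$\sum_{j\le J}a_j^2\le\frac{33|V|+576N\vartheta^2}{\mu^2}\le NA^2.\tag{20}$$

By (18), a stage with $a_j<1/2$ costs one evaluation. Any other stage costs at most $l+1$, and by (20) at most $4NA^2$ of the completed stages are of this kind. Counting the initial evaluation and the unfinished stage,

$$N-J\le4lNA^2+l+2.$$

Since $A^2\log(1/A)\le1/4$ and $\log(1/A)\le N$, we get $A^J\le e^{(2l+2)N}A^N$. Finally, $a\le A\exp(a^2/2A^2)$ for all $a\ge0$. Hence (20) gives

$$\|z_{J+1}-x^*\|\le\frac1\mu\prod_{j\le J}a_j\le\frac1\mu e^{N/2}A^J\le(C_k\vartheta)^N.$$

Q.E.D.

**2.4 Error bounds.** With $c_0=c/16$, Theorems 1–3 give, for all $n,N\ge1$ and $0<k<1$,

$$c_0\,k^2N^{-24/n}\ \le\ E_N(n,k)^{1/N}\ \le\ \min\{k^2,\ C_kN^{-1/(n+1)}\}.\tag{21}$$

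**COROLLARY.** *There are absolute constants $c_1,c_2>0$ such that, for $0<k\le1/2$ and all $n,N\ge1$,*

$$c_1N\Big(\log\frac1k+\frac{\log N}n\Big)\le\log\frac1{E_N(n,k)}\le c_2N\Big(\log\frac1k+\frac{\log N}n\Big).\tag{22}$$

*Proof.* The right inequality follows from (21) and $\log(1/k)\ge\log2$.

For the left one put $\Xi=N^{-1}\log(1/E_N)$. By (21), $\Xi\ge2\log(1/k)\ge2\log2$. Since $\mathcal K(n,k)\subset\mathcal K(n,1/2)$, we also have $\Xi\ge(\log N)/(n+1)-\log C_{1/2}$. Thus $(\log N)/n\le2\Xi+2\log C_{1/2}$, which is at most an absolute multiple of $\Xi$. Q.E.D.

## §3. Applications

**3.1 Optimality of iteration (1).** For $N\le2^n$, (21) gives

$$(2^{-24}c_0\,k^2)^N\le E_N(n,k)\le k^{2N}.$$

For solvable problems the factor $k$ in the error bound (66) of [1] can therefore be replaced by $k^2$. Throughout this range of $N$, no choice of the operators $T_\nu$ and no use of memory improves it by more than an absolute constant.

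**3.2 The onset of superlinear convergence.** For $0<\gamma<1$, let $N(\gamma)$ be the least number of evaluations $N\ge1$ with $E_N(n,k)\le\gamma^N$. By (21),

$$(c_0k^2/\gamma)^{n/24}\le N(\gamma)\le\big\lceil(C_k/\gamma)^{n+1}\big\rceil.$$

Every average factor $\gamma$ is eventually attained. For fixed $k$ and $\gamma<c_0k^2$, however, the number of evaluations needed is exponential in $n$.

**3.3 Newton methods.** When $K$ is a linear manifold, the value and derivative of $P_K$ at one point $f(x)$ determine $x^*$. Theorem 2 allows the whole germ of $P_K$, so for general convex sets the lower bounds in 3.1 and 3.2 apply also to semismooth Newton methods and to methods of any higher order.

**3.4 Limitations.** The lower bound holds a fortiori for classes that allow nonlinear $f$. The upper bounds have been proved only for the class of 1.1. Randomized methods are not covered. The constants have not been optimized, and (21) is not sharp as $k\to1$.

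The restriction to values of $f$, shared by the methods (8) and (9) of [1], is essential to the construction. Its function $h$ satisfies $h(z)\ge\|z-x^*\|$, so a single evaluation at the point $(0,-1)$, outside the range of $f$, returns $f(x^*)$. On these problems the slow convergence comes entirely from where the proximity map is evaluated.
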